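\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\pf}{p^{\textup{f}}}
\newcommand{\pc}{p^{\textup{c}}}
\newcommand{\ptar}{p_{\textup{target}}}
\newcommand{\pini}{p_{\textup{initial}}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Div}{Div}
\DeclareMathOperator{\supp}{supp}

\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{Denoising Diffusion-Based Control on Arbitrary Domains:\\ Smooth Feedback and Convergence of Every Trajectory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

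\begin{abstract}
Denoising diffusion-based control steers a nonlinear system by making the density of its state retrace a diffusion backward in time. Elamvazhuthi, Gadginmath and Pasqualetti proved that this is possible, in the sense of weak solutions, for driftless bracket-generating systems on bounded $C^2$ domains without characteristic points. We remove all assumptions on the boundary and strengthen the conclusion. On any connected open set of dimension at least two, and for any target probability measure, we construct a smooth feedback whose closed loop is a flow of diffeomorphisms of the domain. This flow tracks the reversed diffusion exactly, and \emph{every} trajectory converges to a point of the support of the target at the final time. The control vector fields need only be locally controllable, and any smooth drift is allowed. The main tool is a shadowing theorem: the system can follow all trajectories of an arbitrary smooth flow with arbitrary accuracy while reproducing its densities exactly. For driftless systems this property is equivalent to local controllability. An example on a ball shows that methods based on finite control energy cannot give these results.
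\end{abstract}

\noindent\textbf{Keywords:} Diffusion Models $\cdot$ Nonholonomic Systems $\cdot$ Density Control $\cdot$ Geometric Control

\section{Introduction}

A feedback law that steers a robot to a target is expected to do so from every initial state, and to keep the robot inside its workspace along the way. Such laws are hard to design for nonholonomic systems, which cannot move in all directions, particularly when the workspace has corners and obstacles.

Denoising Diffusion Probabilistic Models (DDPMs) \cite{ho,song} suggest one approach. A forward diffusion spreads the target measure over the workspace, and a reverse process gathers it back. Elamvazhuthi, Gadginmath and Pasqualetti \cite{egp} proposed using the control system itself as the reverse process. Their main result \cite[Theorem 4.2]{egp} concerns a driftless bracket-generating system, reflected Brownian motion, and a target that is an $L^2$ density or a Dirac mass. It gives a feedback for which the reversed heat flow is a solution of the closed-loop continuity equation.

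This theorem leaves two difficulties. First, the domain must be bounded, $C^2$ and \emph{non-characteristic}, meaning that some control vector field is transverse to the boundary at each boundary point. This excludes all boxes and, for the unicycle, all domains bounded by a sphere. Second, the theorem concerns one weak solution of the continuity equation. It does not assert that closed-loop trajectories are unique, stay off the boundary, or reach the target. This paper resolves both difficulties.

\subsection{Related work}

\textbf{Diffusion based control.} The sequel \cite{egp2} to \cite{egp} treats further forward processes and linear systems. It uses the superposition principle to realize the reversed densities by a probability measure on closed-loop trajectories. Its tracking theorem for a Euclidean forward process \cite[Theorem IV.8]{egp2} retains the compact, $C^2$, non-characteristic domain. The flow matching method of \cite{flow} also produces measures on trajectories, for feedback laws that may be irregular and for density curves generated by the system itself. The notes \cite{notes} survey the area.

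\textbf{Transport of densities by flows.} Moser \cite{moser} showed that positive densities of equal mass on a compact connected manifold are related by a diffeomorphism. Greene and Shiohama \cite{gs} treated noncompact manifolds, and Pelayo and Tang \cite{pt} added parameters. Khesin and Lee \cite{kl} proved a nonholonomic Moser theorem on closed manifolds, and they give a version for compact manifolds with smooth boundary whose interior is an $(\epsilon,\delta)$-domain. Like \cite{egp,egp2}, they invert a sub-Laplacian.

\textbf{Control of diffeomorphisms.} Fast oscillating controls approximate inadmissible motions \cite{liu}, and feedback realizes every diffeomorphism isotopic to the identity on a closed manifold \cite{ac}. Neither result prescribes the densities at intermediate times. Agrachev and Kazandjian \cite{ak} study approximate controllability on the group of volume-preserving diffeomorphisms. In our problem the given vector fields need not preserve any volume, and the density to be respected changes with time.

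\subsection{Contributions}
First, we prove exact tracking of the reversed diffusion on every connected open set, for every target measure, by a smooth feedback with a complete flow. Second, we arrange that all trajectories, without an exceptional null set, converge to the support of the target (Theorem \ref{thm:main}). Third, we characterize the smooth positive density curves that can be tracked (Lemma \ref{lem:track}). Fourth, we show that exact tracking of densities is compatible with arbitrarily accurate tracking of trajectories, under a controllability condition that is sharp for driftless systems (Theorem \ref{thm:shadow}). Finally, we show that on a ball the expected control effort may have to be infinite (Proposition \ref{prop:effort}).

\section{Problem setting and preliminary notions}
Let $\Omega\subset\R^d$, $d\ge2$, be a nonempty connected open set.\footnote{For $d=1$, Assumption \ref{asm} makes the system fully actuated, and density curves are tracked by matching quantiles.} Consider the system
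\begin{equation}\label{eq:sys}
\dot x=g_0(x)+\sum_{i=1}^m g_i(x)u_i,\qquad g_0,\dots,g_m\in C^\infty(\Omega;\R^d).
\end{equation}
Nothing is assumed about $\partial\Omega$, or about the $g_i$ near $\partial\Omega$ or at infinity. A vector field is \emph{horizontal} if it has the form $\sum_{i\ge1}u_ig_i$ with smooth, possibly time-dependent, coefficients.

Let $I$ be a time interval. A \emph{density curve} is a positive function $p\in C^\infty(I\times\Omega)$ with $\int_\Omega p_t=1$ for all $t$. We write $p_t(A)=\int_Ap_t$ and denote pushforward of measures by $\#$. Suppose $I$ contains its left endpoint $a$. An \emph{isotopy} is a smooth family $(\Psi_t)_{t\in I}$ of diffeomorphisms of $\Omega$ with $\Psi_a=\id$. It \emph{carries} $p$ if $(\Psi_t)_\#p_a=p_t$ for all $t$. A smooth time-dependent vector field is \emph{complete} if it generates an isotopy.

\subsection{The forward process}
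Fix a smooth positive probability density $\rho$ on $\Omega$, the noise density, and put $V=\nabla\log\rho$. The forward densities solve
\begin{equation}\label{eq:fp}
\partial_t\pf=\Delta \pf-\dv(V\pf),\qquad \pf_0=\ptar,
\end{equation}
with zero flux through the boundary. On a general domain this has the following standard meaning. Let $\T(t)=e^{tL}$ be the Markov semigroup on $L^2(\rho\,dx)$ associated with the Neumann form $\int|\nabla f|^2\rho\,dx$ on $H^1(\Omega,\rho\,dx)$. It preserves constants, and $\T(t)f$ is smooth on $(0,\infty)\times\Omega$ by interior regularity. For a Borel probability measure $\ptar$ on $\Omega$, define $\pf_t$ by
\begin{equation}\label{eq:def}
\int f\,d\pf_t=\int \T(t)f\,d\ptar\qquad\text{for bounded Borel } f .
\end{equation}
For bounded $\Omega$ and constant $\rho$ this is the heat flow of \cite{egp}. For $\Omega=\R^d$ and Gaussian $\rho$ it is the Ornstein--Uhlenbeck process.

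\subsection{The control problem}
Fix $T>0$. A feedback $u=\pi(t,x)$ gives the closed-loop field $g^\pi=g_0+\sum_i\pi_ig_i$ and the continuity equation
\begin{equation}\label{eq:ce}
\partial_t\pc+\dv(g^\pi\pc)=0 .
\end{equation}

\begin{definition}
A feedback $\pi\in C^\infty([0,T)\times\Omega;\R^m)$ is \textbf{admissible} if $g^\pi$ is complete on $[0,T)$. Its flow is denoted by $\Phi_t$.
\end{definition}

Under an admissible feedback every initial state has a unique trajectory, which stays in $\Omega$. Moreover, $\pc_t=(\Phi_t)_\#\pc_0$ is the only weakly continuous curve of probability measures that solves \eqref{eq:ce} in distributions with the given initial value. To see this, test the equation with $\psi\circ\Phi_t^{-1}$ for $\psi\in C_c^\infty(\Omega)$.

\begin{problem}\label{prob}
Find an admissible feedback such that $\pc_t=\pf_{T-t}$ for all $t\in[0,T)$ and every trajectory converges to a point of $\supp\ptar$ as $t\to T$.
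\end{problem}

\section{Construction of the DDPM-based controller}\label{sec:constr}
The controller is built in four stages, none of which solves a subelliptic boundary value problem.
\begin{enumerate}
\item Ignore the dynamics and find an isotopy that carries $p_t=\pf_{T-t}$.
\item Rearrange its trajectories, without changing the densities, so that they all converge at time $T$.
\item Write its velocity as $g_0$, plus a horizontal field, plus a locally finite sum of fields $W_k$ that are supported in balls and satisfy $\dv(pW_k)=0$.
\item Replace the $W_k$, one at a time, by rapidly varying horizontal fields $H_k$ that satisfy $\dv(pH_k)=0$ and have almost the same effect on trajectories.
\end{enumerate}

\begin{remark}[\textbf{Role of the last stage}]
Deleting the $W_k$ would already give a smooth feedback satisfying \eqref{eq:ce}, but its trajectories could leave $\Omega$. The fields $H_k$ are invisible in \eqref{eq:ce}. They keep each trajectory close to its reference, which yields completeness and convergence.
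\end{remark}

\section{Theoretical Analysis and Results}
We make one assumption on the system.

\begin{assumption}[\textbf{Local controllability}]\label{asm}
For every connected open $U\subset\Omega$, any two points of $U$ are joined within $U$ by a finite concatenation of integral curves of $\pm g_1,\dots,\pm g_m$.
\end{assumption}

By the Chow--Rashevsky theorem, this follows from the bracket condition used in \cite{egp}. It is strictly weaker, as the fields $\partial_1$ and $e^{-1/x_1^2}\partial_2$ on $\R^2$ show. All results of this section are proved in Appendix \ref{app}.

\begin{theorem}[\textbf{Shadowing with exact densities}]\label{thm:shadow}
Let Assumption \ref{asm} hold. Let $\Psi$ be an isotopy on $[0,T)$ that carries a density curve $p$, and let $\varepsilon:[0,T)\times\Omega\to(0,\infty)$ be continuous. Then there is an admissible feedback with
\[
(\Phi_t)_\#p_0=p_t,\qquad |\Phi_t(x)-\Psi_t(x)|<\varepsilon(t,x)\qquad\text{for all }t\in[0,T),\ x\in\Omega .
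\]
Conversely, if $g_0=0$ and this conclusion holds for all $\Psi,p,\varepsilon$, then Assumption \ref{asm} holds.
\end{theorem}

The tolerance may tend to zero at any rate as $t\to T$ or $x\to\partial\Omega$. To describe the curves that can be tracked, consider the condition
\begin{equation}\label{eq:E}
t\mapsto\int_\Omega\varphi\,p_t\ \text{ is smooth for every bounded }\varphi\in C^\infty(\Omega)\text{ with }\nabla\varphi\in C_c^\infty(\Omega;\R^d).\tag{E}
\end{equation}
It says that mass passes smoothly between the ends of $\Omega$. It is automatic if $\Omega$ has one end, for instance if $\Omega$ is convex, since such a $\varphi$ is then constant outside a compact set.

\begin{lemma}[\textbf{Exact tracking of density curves}]\label{lem:track}
Let Assumption \ref{asm} hold, and let $p$ be a density curve on $[0,T)$. There is an admissible feedback with $(\Phi_t)_\#p_0=p_t$ for all $t$ if and only if \eqref{eq:E} holds. If in addition $p_t$ converges weakly to a probability measure $\nu$ on $\Omega$ as $t\to T$, the feedback can be chosen so that $\lim_{t\to T}\Phi_t(x)$ exists and lies in $\supp\nu$ for every $x\in\Omega$.
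\end{lemma}

Our main result solves Problem \ref{prob}.

\begin{theorem}[\textbf{Tracking the reverse process on any domain}]\label{thm:main}
Let Assumption \ref{asm} hold, and let $\ptar$ be any Borel probability measure on $\Omega$. There is an admissible feedback with the following properties.
\begin{enumerate}
\item[(i)] The unique solution of \eqref{eq:ce} with $\pc_0=\pf_T$ satisfies $\pc_t=\pf_{T-t}$ for all $t\in[0,T)$.
\item[(ii)] For every $x\in\Omega$, the limit $\Phi_T(x)=\lim_{t\to T}\Phi_t(x)$ exists and lies in $\supp\ptar\subset\Omega$. Moreover, $(\Phi_T)_\#\pc_0=\ptar$.
\item[(iii)] As $t\to T$, $\pc_t\to\ptar$ weakly. The convergence holds in the Wasserstein distance $W_2$ if $\Omega$ is bounded, and in $L^2(\rho^{-1}dx)$ if $\ptar$ has a density in that space.
\end{enumerate}
Given any smooth positive probability density $\pini$ and any $\tau\in(0,T)$, one can instead have $\pc_0=\pini$, with (ii) and (iii) unchanged and $\pc_t=\pf_{T-t}$ for $t\in[\tau,T)$.
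\end{theorem}

For $g_0=0$ and constant $\rho$, parts (i) and (iii) contain the conclusions of \cite[Theorem 4.2]{egp}. For $\ptar=\delta_{x_0}$, part (ii) says that a single feedback brings every initial state to $x_0$ at time $T$ without touching $\partial\Omega$, whatever the topology of $\Omega$.

\begin{remark}[\textbf{Scope}]
These are existence results. The convergence in (ii) is pointwise, and we give no bound on the controls. On non-characteristic domains the method of \cite{egp} gives square integrable controls before the final time. Proposition \ref{prop:effort} shows that no such bound holds in our generality. The drift is arbitrary, but it does not count toward Assumption \ref{asm}.
\end{remark}

\section{Case Studies}

\subsection{The five-dimensional system and the unicycle}
The first experiment of \cite{egp} uses $g_1=(1,0,x_2,x_3,x_4)$ and $g_2=(0,1,0,0,0)$ on $(-4,4)^5$. This domain has corners, and both fields are tangent to the face $x_3=4$ where $x_2=0$. For the unicycle, $g_1=(\cos x_3,\sin x_3,0)$ and $g_2=(0,0,1)$, every $C^2$ boundary diffeomorphic to a sphere has a characteristic point. Otherwise the planes spanned by $g_1,g_2$ would cut out a line field on the sphere. Both systems are bracket generating, so Theorem \ref{thm:main} covers these cases, while \cite[Theorem 4.2]{egp} does not.

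\subsection{The probability flow ODE}
Let $\Omega=\R^d$, let $\rho$ be the standard Gaussian, and let $\ptar$ have compact support. The probability flow field $\nabla\log\pf_{T-t}-V$ of \cite{song} is globally Lipschitz in $x$, locally uniformly in $t<T$, so it is complete. Apply Theorem \ref{thm:shadow} to its flow with $\varepsilon\le T-t$. The underactuated system then has the same marginals as the deterministic diffusion sampler. It also produces exactly the same output from every seed at which the sampler converges.

\subsection{A ball on which the expected effort is infinite}
Let $\Omega\subset\R^3$ be the unit ball centered at $(0,0,1)$, let $V=0$, and take
\[
g_0=0,\qquad g_1=\partial_1,\qquad g_2=\partial_2+x_1^6\,\partial_3 .
\]
These fields are bracket generating on $\R^3$, since $\mathrm{ad}_{g_1}^6g_2=720\,\partial_3$.

\begin{proposition}\label{prop:effort}
There is a target density, smooth and positive on $\overline\Omega$, with the following property. If $0<\tau\le T$ and $(x(\cdot),u(\cdot))$ is a random solution of \eqref{eq:sys} in $\overline\Omega$ with $x(0)\sim\pf_T$ and $x(\tau)\sim\pf_{T-\tau}$, then $\mathbb E\int_0^\tau|u|\,dt=\infty$.
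\end{proposition}

\begin{proof}
Let $r$ be the distance to the center, and let $k>0$ solve $\tan k=k$. Then $w=\sin(kr)/r$ is a Neumann eigenfunction with zero mean, and $w=\sin k\ne0$ on $\partial\Omega$. Take $\ptar=|\Omega|^{-1}+cw$ with $c>0$ small, so that $\pf_t=|\Omega|^{-1}+ce^{-k^2t}w$. Put $f_\eta=(x_3+\eta)^{-2}$ for $\eta>0$. On $\overline\Omega$ we have $x_1^2\le2x_3$, so $|\frac{d}{dt}f_\eta(x(t))|\le16|u_2(t)|$. Therefore
\[
c\,\big(e^{-k^2(T-\tau)}-e^{-k^2T}\big)\Big|\int_\Omega f_\eta w\Big|\le16\,\mathbb E\int_0^\tau|u|\,dt .
\]
The section of $\Omega$ at height $x_3$ has area $\pi(2x_3-x_3^2)$, and $w(0)\neq0$. Hence the left side tends to infinity as $\eta\to0$.
\end{proof}

In this example no tracking feedback has finite expected energy, or even finite expected $L^1$ effort. The feedback of Theorem \ref{thm:main} nevertheless has finite effort on $[0,\tau]$, for $\tau<T$, along each individual trajectory.

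\section{Conclusion}
Local controllability is enough for a control system to reverse a diffusion on any domain, with smooth feedback and convergence of every trajectory. It remains open which systems and domains allow these conclusions together with finite expected energy. Another question is how to learn the density-preserving part of the feedback, which a loss function based only on marginals does not determine.

\begin{thebibliography}{99}
\bibitem{ac} A. Agrachev and M. Caponigro. Controllability on the group of diffeomorphisms. \emph{Ann. Inst. H. Poincar\'e C} 26 (2009), 2503--2509.
\bibitem{ak} A. Agrachev and B. Kazandjian. Approximate controllability on the group of volume-preserving diffeomorphisms. arXiv:2601.16939.
\bibitem{bt} R. Bott and L. Tu. \emph{Differential Forms in Algebraic Topology}. Springer, 1982.
\bibitem{flow} K. Elamvazhuthi. Flow matching for measure transport and feedback control of control-affine systems. arXiv:2510.02706.
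\bibitem{notes} K. Elamvazhuthi. Notes on generative modeling for feedback control and planning. arXiv:2609.33164.
\bibitem{egp} K. Elamvazhuthi, D. Gadginmath and F. Pasqualetti. Denoising diffusion-based control of nonlinear systems. arXiv:2402.02297.
\bibitem{egp2} K. Elamvazhuthi, D. Gadginmath and F. Pasqualetti. Score matching diffusion based feedback control and planning of nonlinear systems. arXiv:2504.09836.
\bibitem{gs} R. Greene and K. Shiohama. Diffeomorphisms and volume-preserving embeddings of noncompact manifolds. \emph{Trans. Amer. Math. Soc.} 255 (1979), 403--414.
\bibitem{ho} J. Ho, A. Jain and P. Abbeel. Denoising diffusion probabilistic models. \emph{NeurIPS}, 2020.
\bibitem{jur} V. Jurdjevic. \emph{Geometric Control Theory}. Cambridge University Press, 1997.
\bibitem{kk} S. Kaliman and F. Kutzschebauch. On algebraic volume density property. \emph{Transform. Groups} 21 (2016), 451--478.
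\bibitem{kl} B. Khesin and P. Lee. A nonholonomic Moser theorem and optimal transport. \emph{J. Symplectic Geom.} 7 (2009), 381--414.
\bibitem{liu} W. Liu. An approximation algorithm for nonholonomic systems. \emph{SIAM J. Control Optim.} 35 (1997), 1328--1365.
\bibitem{moser} J. Moser. On the volume elements on a manifold. \emph{Trans. Amer. Math. Soc.} 120 (1965), 286--294.
\bibitem{pt} \'A. Pelayo and X. Tang. Moser stability for volume forms on noncompact fiber bundles. arXiv:1607.03800.
\bibitem{sko} A. V. Skorokhod. Limit theorems for stochastic processes. \emph{Theory Probab. Appl.} 1 (1956), 261--290.
\bibitem{song} Y. Song, J. Sohl-Dickstein, D. Kingma, A. Kumar, S. Ermon and B. Poole. Score-based generative modeling through stochastic differential equations. \emph{ICLR}, 2021.
\bibitem{sus} H. Sussmann. Orbits of families of vector fields and integrability of distributions. \emph{Trans. Amer. Math. Soc.} 180 (1973), 171--188.
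\end{thebibliography}

\appendix
\section{Analysis}\label{app}

We write $e^{sX}$ for the flow of an autonomous field $X$, and $\phi_*X$, $\phi^*X$ for pushforward and pullback of fields. Composition of maps is often written as a product. Cubes and boxes have sides parallel to the axes. We use three classical facts.

\begin{itemize}
\item[(F1)] \emph{Poincar\'e lemma with compact supports} \cite{bt}. If $E$ is open and connected and $f\in C_c^\infty(E)$ has zero integral, then $f=\dv F$ with $F\in C_c^\infty(E;\R^d)$. If $U$ is a ball and $F\in C_c^\infty(U;\R^d)$ is divergence free, then $F^j=\sum_i\partial_iA^{ij}$ with $A$ antisymmetric and compactly supported in $U$. For data supported in a fixed compact set, the solutions can be chosen linear in the data, supported in a fixed compact set, and smooth in parameters.
\item[(F2)] \emph{Moser's construction} \cite{moser}. Let $P,Q$ be smooth positive densities with $P-Q=\dv F$, where $F$ is smooth and compactly supported. The time-one map of $F/((1-s)P+sQ)$, $s\in[0,1]$, pushes $P$ to $Q$. It fixes the zeros of $F$ and depends smoothly on parameters.
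\item[(F3)] \emph{Orbit theorem} \cite{sus}. Each orbit of a family $\mathcal F$ of smooth fields is an immersed submanifold. Its tangent space at $x$ is spanned by the vectors $(\phi_*X)(x)$, where $X\in\mathcal F$ and $\phi$ is a finite composition of flows of members of $\mathcal F$.
\end{itemize}

\subsection{The forward densities}

\begin{proposition}[\textbf{Properties of the forward process}]\label{prop:fwd}
The family $\pf$ is a density curve on $(0,\infty)$ and satisfies \eqref{eq:E}. As $t\to0$, it converges to $\ptar$ in the senses listed in Theorem \ref{thm:main}(iii).
\end{proposition}

\begin{proof}
For $t>0$ and $y\in\Omega$, the functional $f\mapsto\T(t)f(y)$ is positive, is bounded on $L^2(\rho\,dx)$ by interior regularity, and equals $1$ at $f=1$. Thus \eqref{eq:def} defines a probability measure. Any $\varphi$ as in \eqref{eq:E} belongs to the domain of $L$, with $L\varphi=\Delta\varphi+V\cdot\nabla\varphi\in C_c^\infty(\Omega)$. Hence $\T(t)\varphi-\varphi=\int_0^t\T(s)L\varphi\,ds$. This holds at every point, because both sides are continuous. Integration gives
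\begin{equation}\label{eq:weak}
\int\varphi\,d\pf_t-\int\varphi\,d\ptar=\int_0^t\!\!\int L\varphi\,d\pf_s\,ds .
\end{equation}
So $\pf$ solves the equation in \eqref{eq:fp} in distributions, and it is smooth for $t>0$ by parabolic regularity. It is positive by the strong maximum principle, since it has mass one at all times. Condition \eqref{eq:E} now follows from \eqref{eq:weak}.

Equation \eqref{eq:weak} also gives convergence to $\ptar$ against $C_c^\infty(\Omega)$. As all the measures are probabilities, the convergence is weak, and it holds in $W_2$ if $\Omega$ is bounded. If $\ptar/\rho\in L^2(\rho\,dx)$, then $\pf_t=\rho\,\T(t)(\ptar/\rho)$ by symmetry, and strong continuity gives the last assertion.
\end{proof}

\subsection{A reference flow whose trajectories all converge}

The control system plays no role in this subsection. The first lemma is a form of the parametric Greene--Shiohama theorem \cite{gs,pt}. We include a proof of the version we need.

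\begin{lemma}\label{lem:gs}
A density curve $p$ on $[0,T)$ that satisfies \eqref{eq:E} is carried by an isotopy.
\end{lemma}

\begin{proof}
We first work on $[0,b]$ with $b<T$. Consider compactly supported isotopies $\alpha,\alpha'$ and a finite union $M$ of closed cubes in $\Omega$. Put $P_t=(\alpha_t)_\#p_0$ and $Q_t=(\alpha'_t)_\#p_t$. Call $(\alpha,\alpha',M)$ \emph{matched} if, for all $t$, these densities agree on a fixed neighborhood of $M$ and give equal mass to each component of $\Omega\setminus M$. The triple $(\id,\id,\emptyset)$ is matched.

We claim that $M$ can be enlarged to any nonempty finite union $M'\supset M$ of closed cubes in $\Omega$, by composing $\alpha$ on the left with an isotopy compactly supported in $\Omega\setminus M$. By symmetry one may modify $\alpha'$ instead.

The set $\Omega\setminus M'$ has finitely many components $E_l$, since each has a boundary point in the compact polyhedron $M'$. Choose $\eta_l\in C_c^\infty(E_l)$ with integral one, and $\chi\in C_c^\infty(\Omega;[0,1])$ equal to one near $M'\cup\bigcup_l\supp\eta_l$. Define
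\[
c_l(t)=\int_{E_l}(1-\chi)(P_t-Q_t),\qquad P'_t=\chi Q_t+(1-\chi)P_t-\sum_lc_l(t)\eta_l .
\]
The $c_l$ are smooth, by \eqref{eq:E} with $\varphi=(1-\chi)1_{E_l}$ and because $P_t-p_0$ and $Q_t-p_t$ are supported in a fixed compact set. By Dini's theorem, they are uniformly small if $\chi=1$ on a large enough compact set. Then $P'>0$. Also $P'=Q$ near $M'$, $P'_t(E_l)=Q_t(E_l)$, and $P_0'=P_0$. Consequently $P'-P$ is compactly supported in $\Omega\setminus M$ and has zero integral on each component of that set. The claim follows from (F1) and (F2).

Let $K_n$ be increasing compact sets whose interiors cover $\Omega$. At step $n$, enlarge $M$ to contain $K_n$ and all the current images $\alpha_t(K_n)$, $\alpha'_t(K_n)$. Modify $\alpha$ when $n$ is odd and $\alpha'$ when $n$ is even. After step $n$, neither inverse changes again on $K_n$, and the isotopy that was not modified at step $n$ does not change again on $K_n$. Both sequences and their inverses are therefore eventually constant on each compact set. The limits are isotopies with $(\alpha_t)_\#p_0=(\alpha'_t)_\#p_t$, and $(\alpha'_t)^{-1}\alpha_t$ carries $p$.

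Now let $t_j\uparrow T$. Suppose that $\Psi$ and $\Psi'$ carry $p$ on $[0,t_j]$ and $[0,t_{j+1}]$, respectively. Take a smooth $s:[0,t_{j+1}]\to[0,t_j]$ with $s(t)=t$ on $[0,t_{j-1}]$. Then $\Psi'_t(\Psi'_{s(t)})^{-1}\Psi_{s(t)}$ carries $p$ on $[0,t_{j+1}]$ and agrees with $\Psi$ on $[0,t_{j-1}]$. Induction completes the proof.
\end{proof}

To make the trajectories converge, we use nested partitions as in Skorokhod's representation theorem \cite{sko}. Working with half-open boxes ensures that no point is left out.

Fix a countable partition of $\Omega$ into cubes $\prod_k(a_k,b_k]$ with closures in $\Omega$. The function $\Gamma(r)=p_0(\{x_1\le r\})$ is an increasing homeomorphism from the projection of $\Omega$ on the first axis onto $(0,1)$. A \emph{slab} is a set
\[
S=\{x\in\Omega:\Gamma(x_1)\in(a,b]\},\qquad 0\le a<b\le1 .
\]
It has $p_0(S)=b-a$. Its \emph{tiles} are its nonempty intersections with the fixed cubes, and each tile is a box $\prod_k(a_k,b_k]$. An isotopy $\Psi$ \emph{captures} $S$ in an open set $E$ if, for each compact subset $K$ of a tile of $S$, we have $\Psi_t(K)\subset E$ for all $t$ close to $T$.

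\begin{lemma}[\textbf{Refining a capture}]\label{lem:cap}
Let $p$ be a density curve on $[0,T)$ with $p_t\to\nu$ weakly. Let $\Psi$ carry $p$ and capture a slab $S$ in a connected open set $E\subset\Omega$. Partition $S$ into at most countably many slabs $S_i$, and let $O_i\subset E$ be disjoint open cubes with $\nu(O_i)=p_0(S_i)$. For every $\tau\in(0,T)$ there is an isotopy $\Xi$, equal to the identity outside $E$ and for $t\le\tau$, such that $(\Xi_t)_\#p_t=p_t$ and $\Xi_t\Psi_t$ captures each $S_i$ in $O_i$.
\end{lemma}

\begin{proof}
List the tiles of all the $S_i$ as $R_1,R_2,\dots$. Let $K^j_l\subset R_l$ be the image of $\overline{R_l}$ under the homothety of ratio $j/(j+1)$ about its upper corner $(b_1,\dots,b_d)$. Put $K^j=\bigcup_{l\le j}K_l^j$ and $K^j(i)=K^j\cap S_i$, with $K^0=\emptyset$. Each $K^j$ is a finite disjoint union of closed boxes. These sets increase with $j$ and eventually contain any compact subset of any $R_l$. We have
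\[
p_0(K^j(i))<p_0(S_i)=\nu(O_i)\le\liminf_{t\to T}p_t(O_i).
\]
We can therefore choose $\tau<t_0<t_1<\cdots$, tending to $T$, such that
\begin{equation}\label{eq:times}
\Psi_t(K^{j+1})\subset E,\qquad p_0(K^{j+1}(i))<p_t(O_i)\qquad\text{for all $i$ and all }t\ge t_j .
\end{equation}
Below, compact supports are locally uniform in $t\in[0,T)$.

\emph{Step 1: moving the boxes.} We construct an isotopy $\lambda$, compactly supported in $E$ and equal to the identity for $t\le t_0$, such that
\begin{equation}\label{eq:inc}
\lambda_t\Psi_t(K^j(i))\subset O_i\qquad\text{for }t\in[t_j,t_{j+1}].
\end{equation}
Suppose that $\lambda$ is defined up to $t_j$ and that $h=\lambda_{t_j}\Psi_{t_j}$ maps each $K^j(i)$ into $O_i$. Put $E'=h^{-1}(E)\supset K^{j+1}$ and $O_i'=h^{-1}(O_i)$.

Let $z\in S_i$ be the upper corner of the new box $K^{j+1}_{j+1}$, if there is one. The set $E'\setminus K^j$ is connected because $d\ge2$. It contains $z$, and it meets $O_i'$ because $O_i'\cap K^j=K^j(i)$ is compact. So an isotopy compactly supported in $E'\setminus K^j$ moves $z$, and with it a neighborhood $N$ of $z$, into $O_i'$. Precede this isotopy by homotheties about the upper corners, cut off in disjoint neighborhoods of the boxes of $K^{j+1}$, that contract $K_l^{j+1}$ onto $K^j_l$ for $l\le j$ and contract the new box into $N$. We obtain an isotopy $\sigma_t$, $t\in[t_j,t_{j+1}]$, compactly supported in $E'$, such that for every $i$
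\[
\sigma_t(K^j(i))\subset K^j(i),\qquad \sigma_{t_{j+1}}(K^{j+1}(i))\subset O_i' .
\]
By \eqref{eq:times}, cutting off the velocity of $\Psi$ gives an isotopy $\omega_t$ on $[t_j,t_{j+1}]$, compactly supported in $E$, with $\Psi_t=\omega_t\Psi_{t_j}$ on $K^{j+1}$. Set $\lambda_t=h\sigma_th^{-1}\lambda_{t_j}\omega_t^{-1}$. Then $\lambda_t\Psi_t=h\sigma_t$ on $K^{j+1}$, which gives \eqref{eq:inc} and continues the induction.

The resulting $\lambda$ is continuous and piecewise smooth in $t$. Replace it by $\lambda_{s(t)}$, where $s$ is smooth, equals $t_j$ near each $t_j$, and maps $[0,t_0]$ and each $[t_j,t_{j+1}]$ into itself. If $s$ is close enough to the identity on each interval, \eqref{eq:inc} persists by compactness.

\emph{Step 2: restoring the densities.} Put $P_t=(\lambda_t)_\#p_t$. Let $C_i(t)=\lambda_t\Psi_t(K^j(i))$ for $t\in[t_j,t_{j+1})$, let $C_i(t)=\emptyset$ for $t<t_0$, and let $C(t)=\bigcup_iC_i(t)$. Then $C_i(t)\subset O_i$, $P_t(C_i(t))<p_t(O_i)$, and $E\setminus C(t)$ is connected. Any neighborhood of $C(t_*)$ contains $C(t)$ for $t$ near $t_*$.

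We seek smooth fields $F_t$ and $F'_t$, compactly supported in $E$ and $\bigcup_iO_i$ respectively, such that
\begin{equation}\label{eq:convex}
F_t=0\text{ on }C(t),\qquad \dv(F_t+F_t')=P_t-p_t,\qquad Q_t:=p_t+\dv F'_t>0 .
\end{equation}
For $t<t_0$ the zero fields work. Fix $t_*\ge t_0$. For each of the finitely many $i$ with $C_i(t_*)\neq\emptyset$, choose $\chi,\zeta\in C_c^\infty(O_i;[0,1])$ with $\chi=1$ near $C_i(t_*)$, $\zeta=1$ near $\supp\chi$, and $\int\chi P_t<\int\zeta p_t$ for $t$ near $t_*$. On this $O_i$ set
\[
Q_t=\chi P_t+c(t)(\zeta-\chi)p_t+(1-\zeta)p_t,\qquad c(t)=\frac{\int\zeta p_t-\int\chi P_t}{\int(\zeta-\chi)p_t}>0,
\]
and set $Q_t=p_t$ elsewhere. Then $Q_t>0$, and $Q_t-p_t$ has compact support and zero integral in each $O_i$. Likewise $P_t-Q_t$ has compact support and zero integral in $E\setminus C(t_*)$. By (F1), \eqref{eq:convex} is solvable for $t$ near $t_*$. The conditions \eqref{eq:convex} are convex in $(F_t,F'_t)$, so a partition of unity in $t$ gives a global solution that vanishes for $t\le\tau$.

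By (F2), $F_t$ gives a map $\alpha_t$ that pushes $P_t$ to $Q_t$ and fixes $C(t)$. Likewise $F_t'$ gives a map $\alpha'_t$ that pushes $Q_t$ to $p_t$ and preserves each $O_i$. The isotopy $\Xi_t=\alpha_t'\alpha_t\lambda_t$ has the required properties.
\end{proof}

\begin{proposition}[\textbf{Convergence of every trajectory}]\label{prop:sko}
Let $p$ be a density curve on $[0,T)$ that satisfies \eqref{eq:E} and converges weakly to a probability measure $\nu$ on $\Omega$. Then $p$ is carried by an isotopy each of whose trajectories converges to a point of $\supp\nu$.
\end{proposition}

\begin{proof}
We build a tree of pairs $(S,E)$, each consisting of a slab and an open set with $p_0(S)=\nu(E)$. The root is $(\Omega,\Omega)$. Fix a translated dyadic grid whose hyperplanes are $\nu$-null. Given a pair $(S,E)$ at depth $n$, partition $E$ into half-open grid cubes with closures in $E$ and diameters less than $2^{-n}$. Let $O_1,O_2,\dots$ be the interiors of those with positive mass, so that $\sum_i\nu(O_i)=\nu(E)$. Cut the interval $(a,b]$ defining $S$, from right to left, into consecutive half-open intervals of lengths $\nu(O_1),\nu(O_2),\dots$. These cover $(a,b]$ exactly and define slabs $S_i$. The pairs $(S_i,O_i)$ are the children of $(S,E)$.

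Enumerate the nodes so that parents precede children, and choose $\tau_k\uparrow T$. Start with the isotopy of Lemma \ref{lem:gs}, which captures $\Omega$ in $\Omega$. At step $k$, apply Lemma \ref{lem:cap} to the $k$th node $(S,E)$ and its children, with $\tau=\tau_k$. Every open set in which a capture has already been arranged either contains $E$ or is disjoint from it. It is therefore preserved by the new $\Xi_t$, and earlier captures persist with the same time thresholds. Only finitely many steps act on each compact time interval. The limit $\Psi$ is thus an isotopy that carries $p$ and captures $S$ in $E$ for every node.

Each $x\in\Omega$ belongs to the slabs of an infinite branch $(S^n,E^n)$. Since $\{x\}$ is a compact subset of a tile of $S^n$, we have $\Psi_t(x)\in E^n$ for $t$ near $T$. For $n\ge1$, the closures of the $E^n$ are nested compact subsets of $\Omega$ with diameters tending to zero. Hence $\Psi_t(x)$ converges to their common point, which lies in $\supp\nu$ because $\nu(E^n)>0$.
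\end{proof}

\subsection{Horizontal fields that preserve a density}

Let $\mathcal D(x)=\operatorname{span}\{g_1(x),\dots,g_m(x)\}$.

\begin{lemma}\label{lem:orbit}
Assumption \ref{asm} holds if and only if there is no nonempty embedded submanifold $\Sigma\subset\Omega$ of dimension less than $d$ to which $g_1,\dots,g_m$ are all tangent. In that case, let $\mathcal F$ be a family of fields on an open set $U$ whose values span $\mathcal D(y)$ at each $y\in U$. Then the vectors $(\phi_*X)(x)$ in \textup{(F3)} span $\R^d$ at each $x\in U$.
\end{lemma}

\begin{proof}
If $\Sigma$ exists, take a ball $B\subset\Omega$ in which $\Sigma\cap B$ is nonempty and closed. Horizontal trajectories in $B$ cannot leave $\Sigma$, so Assumption \ref{asm} fails. Suppose no $\Sigma$ exists. The $g_i$ are tangent to every orbit of $\mathcal F$, and small pieces of orbits are embedded. Hence all orbits have dimension $d$. This gives the spanning statement. Taking $\mathcal F=\{g_1,\dots,g_m\}$, we see that all orbits are open, so a connected $U$ is a single orbit.
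\end{proof}

Assumption \ref{asm} is in force for the rest of this subsection. The next lemma replaces the nonholonomic Poisson equation of \cite{egp,kl}. The use of frames of transported control fields follows \cite{ac}.

\begin{lemma}[\textbf{Horizontal fluxes}]\label{lem:flux}
Let $K\subset U\subset\Omega$, with $K$ compact and $U$ open. There is a linear map $\mathcal R$ from smooth fields supported in $K$ to horizontal fields such that $\dv\mathcal RF=\dv F$. The coefficients of $\mathcal RF$ are supported in a fixed compact subset of $U$, and they depend smoothly on any parameters on which $F$ does.
\end{lemma}

\begin{proof}
Let $\mathcal F$ consist of the horizontal fields with coefficients in $C_c^\infty(U)$. We push functions forward as densities. For $X\in\mathcal F$ and $f\in C_c^\infty(U)$, the continuity equation gives
\[
(e^X)_\#f-f=-\dv\Big(X\int_0^1(e^{sX})_\#f\,ds\Big).
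\]
By telescoping, each finite composition $\phi$ of such flows satisfies $\phi_\#f-f=\dv(\mathcal S_\phi f)$, where $\mathcal S_\phi f\in\mathcal F$ is linear in $f$.

By Lemma \ref{lem:orbit} and a partition of unity, $F=\sum_ka_k(\phi_k)_*X_k$. The sum is finite, the $\phi_k$ and $X_k\in\mathcal F$ are fixed, and the functions $a_k$ depend linearly and pointwise on $F$. Put $\tilde a_k=(\phi_k^{-1})_\#a_k$ and $f_k=\dv(\tilde a_kX_k)$. A change of variables gives $\dv(a_k(\phi_k)_*X_k)=(\phi_k)_\#f_k$. So $\mathcal RF=\sum_k(\tilde a_kX_k+\mathcal S_{\phi_k}f_k)$ works.
\end{proof}

Fix a smooth positive density $r$, and call $X$ \emph{incompressible} if $\dv(rX)=0$. For a bivector field $\beta$, set $(\Div\beta)^j=r^{-1}\sum_i\partial_i(r\beta^{ij})$. This field is incompressible. The same formula holds in any coordinates, with $r$ replaced by the density of the measure $r\,dx$ in those coordinates. With $X\wedge Y=X\otimes Y-Y\otimes X$, we have
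\begin{equation}\label{eq:br}
\Div(X\wedge Y)=[X,Y]\qquad\text{for incompressible }X,Y.
\end{equation}
By (F1), an incompressible field compactly supported in a ball equals $\Div\beta$ for some $\beta$ compactly supported in that ball.

The next proof uses the saturation technique of geometric control \cite{jur}. Applying \eqref{eq:br} to products of first integrals is an idea from the theory of the volume density property \cite{kk}.

\begin{proposition}[\textbf{Incompressible approximation}]\label{prop:stir}
Let $U\Subset\Omega$ be a ball. Let $G$ be the group generated by the flows of horizontal incompressible fields compactly supported in $U$. For every incompressible $W\in C_c^\infty(U;\R^d)$, the map $e^W$ is a uniform limit of elements of $G$.
\end{proposition}

\begin{proof}
Let $\mathfrak g$ be the set of incompressible $W\in C_c^\infty(U;\R^d)$ such that $e^{sW}$ is a uniform limit of elements of $G$ for every $s\in\R$. It is a vector space by the Lie--Trotter formula. By Gronwall's inequality, it is closed under uniform limits within the incompressible fields of $C_c^\infty(U;\R^d)$. It is invariant under pushforward by flows of its elements. Taking difference quotients shows that it is a Lie algebra.

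\emph{Step 1: localizing shears.} A \emph{shear at $x$} is a pair $(X,q)$ defined near $x$ with the following properties. The field $X$ is incompressible and nowhere zero. The map $q$ is a submersion to $\R^{d-1}$ with $Xq=0$. Finally, there is a neighborhood of $x$ on which each field $f(q)X$, $f\in C^\infty(\R^{d-1})$, agrees with some element of $\mathfrak g$.

Suppose $x\in U$ and $g_i(x)\ne0$, with $i\ge1$. In a flow box for $g_i$ there are an incompressible positive multiple $X$ of $g_i$ and a submersion $q$ with $Xq=0$. Take balls $B'\Subset B\subset U$ centered at $x$ inside the flow box, and $\chi\in C_c^\infty(B)$ equal to one near $\overline{B'}$. The function $\dv(r\chi f(q)X)$ has zero integral and compact support in the connected shell $B\setminus\overline{B'}$. By (F1) and Lemma \ref{lem:flux}, it equals $\dv H$ for a horizontal $H$ compactly supported in the shell. The field $\chi f(q)X-H/r$ is horizontal, incompressible, compactly supported in $B$, and equal to $f(q)X$ on $B'$.

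Thus $(X,q)$ is a shear. It also follows that the fields generating $G$ span $\mathcal D(x)$ at each $x\in U$. Elements of $G$ map shears to shears. By Lemma \ref{lem:orbit}, each $x\in U$ has shears $(X_j,q_j)$, $1\le j\le d$, with $X_1(x),\dots,X_d(x)$ independent.

\emph{Step 2: a local ideal.} Fix $x$ and these shears. For $i\ne j$, the map $(q_i,q_j)$ is an immersion at $x$, since the kernels of $dq_i$ and $dq_j$ are distinct lines. Choose a small ball $B\ni x$ whose closure lies in $U$ and in all the neighborhoods attached to these shears. We may assume that near $\overline B$ the $X_j$ form a frame and the maps $(q_i,q_j)$ are embeddings. By \eqref{eq:br},
\[
\Div\big(f(q_i)\tilde f(q_j)X_i\wedge X_j\big)=[f(q_i)X_i,\tilde f(q_j)X_j]
\]
agrees on $\overline B$ with an element of $\mathfrak g$. Any $h\in C_c^\infty(B)$ is, on $\overline B$, a smooth function of $(q_i,q_j)$. By polynomial approximation, it is a $C^2(\overline B)$ limit of sums of products $f(q_i)\tilde f(q_j)$.

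Any incompressible $Y\in C_c^\infty(B;\R^d)$ has the form $\sum_{i<j}\Div(h_{ij}X_i\wedge X_j)$ with $h_{ij}\in C_c^\infty(B)$. It is therefore a $C^1(\overline B)$ limit of fields $Y_n\in\mathfrak g$. Let $\mathfrak i=\mathfrak g\cap C_c^\infty(B;\R^d)$. For $A\in\mathfrak i$ we have $[A,Y_n]\to[A,Y]$ uniformly on $U$. Hence
\begin{equation}\label{eq:ideal}
[A,Y]\in\mathfrak i\qquad\text{for all }A\in\mathfrak i\text{ and all incompressible }Y\in C_c^\infty(B;\R^d).
\end{equation}

\emph{Step 3: the ideal contains all fields supported near $x$.} Some $g_i(x)$, $i\ge 1$, is nonzero by Lemma \ref{lem:orbit}. So Step 1 gives $A\in\mathfrak i$ with $A(x)\ne0$. There are coordinates $y$ near $x$ in which $A=\partial_1$ and $r\,dx=dy$. Indeed, in a flow box for $A$ the density is independent of $y_1$, and a change of $y_2$ makes it one. Let $D\ni x$ be an open coordinate cube with compact closure in $B$ and in this chart.

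A divergence-free polynomial field in $y$ agrees on $D$ with an incompressible field compactly supported in $B$, obtained by cutting off a potential. By \eqref{eq:ideal}, the restrictions to $D$ of elements of $\mathfrak i$ are stable under brackets with such fields. They include $\partial_1$, and hence $\partial_j=[\partial_1,y_1\partial_j]$ for $j\neq1$. For distinct $i,j,k$ they also include $\Lambda=y_i\partial_i-y_k\partial_k=[\partial_j,y_j\Lambda]$.

For $h\in C_c^\infty(D)$ put $W_{ij}(h)=\Div(h\,\partial_i\wedge\partial_j)=(\partial_ih)\partial_j-(\partial_jh)\partial_i$. Then
\[
[\partial_k,W_{ij}(h)]=W_{ij}(\partial_kh)\quad(1\le k\le d),\qquad [\Lambda,W_{ij}(h)]=W_{ij}(\Lambda h-h),
\]
and these fields lie in $\mathfrak i$ by \eqref{eq:ideal}. The first identity and (F1) give $W_{ij}(h)\in\mathfrak i$ whenever $\int h\,dy=0$. If $d\ge3$, the second identity removes this restriction, since $\int\Lambda h\,dy=0$.

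If $d=2$, two control fields are independent on some open subset of $D$. Otherwise an integral curve of a nonzero $g_i$ would contradict Lemma \ref{lem:orbit}. For $h$ supported in that subset with nonzero integral, $W_{12}(h)$ is horizontal and so lies in $\mathfrak i$. This again removes the restriction.

Thus each $x\in U$ has a neighborhood $D$ such that $\Div\beta\in\mathfrak g$ for all $\beta$ compactly supported in $D$. Write $W=\Div\beta$ and apply a partition of unity to $\beta$.
\end{proof}

We now let the density depend on time. Let $p$ be a density curve on $J=[a,b]$. If $Z$ is complete with flow $\Theta$ and $Y$ is compactly supported, then $Z+Y$ is complete. Its flow is $\Theta_t\theta_t$, where $\theta$ is the flow of the compactly supported field $\Theta_t^*Y_t$.

\begin{lemma}[\textbf{Replacing one field}]\label{lem:rep}
Let $Z$ be complete on $J$, let $U\Subset\Omega$ be a ball, and let $W\in C_c^\infty(J\times U;\R^d)$ satisfy $\dv(p_tW_t)=0$. There is a compact $C\subset\Omega$ with the following property. For each $\epsilon>0$ there is a horizontal $H$, with coefficients in $C_c^\infty((a,b)\times U)$ and $\dv(p_tH_t)=0$, such that the flows of $Z$ and $Z-W+H$ coincide on $J\times(\Omega\setminus C)$ and differ by less than $\epsilon$ on $J\times C$.
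\end{lemma}

\begin{proof}
Let $\Theta$ be the flow of $Z-W$, and let $C=\bigcup_t\Theta_t^{-1}(\overline U)$. For $Y=W$ or $Y=H$, let $\theta^Y$ be the flow of $\Theta_t^*Y_t$, which is supported in $C$. The two flows to be compared are $\Theta_t\theta^W_t$ and $\Theta_t\theta_t^H$. By uniform continuity of $\Theta$ on $J\times C$, it suffices to achieve $|\theta^H-\theta^W|<4\eta$ for a given $\eta>0$.

Apply a fine partition of unity to a potential of $p_tW_t$ given by (F1). This writes $W$ as a finite sum of fields $W^l$ with $\dv(p_tW_t^l)=0$. Each $W^l$ is compactly supported in a ball $U_l\subset U$ so small that $\Theta_t^{-1}(U_l)$ has diameter less than $\eta$ for all $t$.

Put $h=(b-a)/n$ and $s_k=a+kh$, and apply the maps
\[
E_{k,l}=\exp\big(h\,\Theta_{s_k}^*W^l_{s_k}\big),\qquad 0\le k<n,
\]
in lexicographic order. The standard error estimate for this splitting scheme is $O(h)$. So we can fix $n$ with the following property: for $t\in[s_k,s_{k+1}]$, every partial product formed just before, during or just after the $k$th round is uniformly within $\eta$ of $\theta^W_t$.

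By Proposition \ref{prop:stir} with $r=p_{s_k}$, the map $E_{k,l}$ is a uniform limit of finite products of maps $\exp(\Theta_{s_k}^*A)$. Here $A$ is horizontal, compactly supported in $U_l$, and satisfies $\dv(p_{s_k}A)=0$. Fix such approximations so that all the partial products of the $E_{k,l}$ change by less than $\eta/2$. To each $A$ that occurs, associate the pulse
\[
A'_t=\kappa(t)\,\frac{p_{s_k}}{p_t}\,A,
\]
where $\kappa\ge0$ is smooth, has integral one, and is supported in $(s_k,s_k+\sigma)$ with $\sigma<h$. Choose the supports of the functions $\kappa$ disjoint and in the order of the factors. Let $H$ be the sum of the pulses. It is horizontal, and $\dv(p_tH_t)=0$ exactly.

As $\sigma\to0$, the flow of $\Theta_t^*A_t'$ across its pulse tends uniformly to $\exp(\Theta_{s_k}^*A)$, by Gronwall's inequality. So for small $\sigma$, at the end of each block $(k,l)$ of pulses, $\theta^H$ is within $\eta$ of the corresponding partial product of the $E_{k,l}$. During that block, the field $\Theta_t^*H_t$ is supported in $\bigcup_{t\in[s_k,s_k+\sigma]}\Theta_t^{-1}(U_l)$. This set has diameter less than $2\eta$ for small $\sigma$, so no point moves farther than $2\eta$ during the block. Between blocks $\theta^H$ is constant. The total error is less than $4\eta$.
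\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem \ref{thm:shadow}]
Fix a locally finite cover of $\Omega$ by balls $U_k\Subset\Omega$, $k\ge1$, and a partition of unity $\chi_k\in C_c^\infty(U_k)$. Let $\mathcal R_k$ be the operator of Lemma \ref{lem:flux} for $\supp\chi_k\subset U_k$. For a field $v$ with $\partial_tp+\dv(pv)=0$, set
\[
B_k=p^{-1}\mathcal R_k\big(\chi_kp\,(v-g_0)\big),\qquad W_k=\chi_k(v-g_0)-B_k,\qquad B[v]=\sum_kB_k .
\]
Then $B[v]$ is horizontal, $\dv(pW_k)=0$, and $v=g_0+B[v]+\sum_kW_k$. The coefficients of $B[v]$ at time $t$ depend only on $p_t$ and $v_t$.

\emph{Step 1: a compact time interval.} Let $\Psi$ carry $p$ on $J=[a,b]$, with velocity $v$. Decreasing $\varepsilon$, we may assume
\begin{equation}\label{eq:eps}
\varepsilon(t,x)\le\min\big\{1,\tfrac12\operatorname{dist}(\Psi_t(x),\R^d\setminus\Omega)\big\}.
\end{equation}
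Put $Z_0=v$. Use Lemma \ref{lem:rep} repeatedly to define $Z_k=Z_{k-1}-W_k+H_k$ so that the flows $\Phi^k$ of $Z_k$ satisfy $|\Phi^k-\Phi^{k-1}|\le2^{-k-1}\varepsilon$ on $J\times\Omega$. This is possible because $\varepsilon$ has a positive minimum on each set $J\times C$. Define the feedback by
\[
g^\pi=g_0+B[v]+\sum_kH_k .
\]
The sum is locally finite, and $\sum_kH_k$ has zero coefficients near $\{a,b\}\times\Omega$. Also $\partial_tp+\dv(pg^\pi)=0$.

Let $K\subset\Omega$ be compact. By \eqref{eq:eps}, all trajectories $\Phi^k_t(x)$ with $x\in K$ lie in one compact subset of $\Omega$. On that set $Z_k=g^\pi$ for large $k$. Hence the flow $\Phi$ of $g^\pi$ exists on $J\times\Omega$, and $|\Phi-\Psi|\le\varepsilon/2$. Each $\Phi_t$ is an injective local diffeomorphism. By \eqref{eq:eps}, $\Phi_t\Psi_t^{-1}:\Omega\to\Omega$ is proper. The image of $\Phi_t$ is therefore open and closed in $\Omega$, so $\Phi_t$ is a diffeomorphism. The continuity equation gives $(\Phi_t)_\#p_a=p_t$.

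\emph{Step 2: the interval $[0,T)$.} Let $0=t_0<t_1<\cdots$ tend to $T$, let $J_j=[t_j,t_{j+1}]$, and let $v$ be the velocity of $\Psi$. We undo on $J_{j+1}$ the error made on $J_j$. Precisely, we construct
\[
\Phi_t=\Psi_t\,\gamma^j_t\,e^j_t\qquad(t\in J_j),
\]
where $\gamma_t^j$ and $e_t^j$ are smooth families of diffeomorphisms that preserve $p_0$. We require $e^j_{t_j}=\id$, $\gamma^j_{t_{j+1}}=\id$, and that $\gamma^j$ be constant near both ends of $J_j$. Start with $\gamma^0=\id$.

Given $\gamma^j$, let $v^j$ be the velocity of $\Psi_t\gamma_t^j$. It is complete on $J_j$, satisfies the continuity equation for $p$, and equals $v$ near the ends of $J_j$. Apply Step 1 to its flow, and use the resulting feedback to continue $\Phi$ from $\Phi_{t_j}=\Psi_{t_j}\gamma^j_{t_j}$. This defines $e^j$. Choose the tolerance in Step 1 so that, for all $x$,
\begin{align*}
|\Phi_s(x)-\Psi_s\gamma^j_s(x)|&<\varepsilon(s,x)/2 &&(s\in J_j),\\
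|\Psi_t\,e^j_s(x)-\Psi_t(x)|&<\varepsilon(t,x)/2 &&(s\in J_j,\ t\in J_{j+1}).
\end{align*}
Since $J_{j+1}$ is compact, these conditions only ask that $(s,x,\Phi_s(x))$ lie in a certain open neighborhood of the graph of $\Psi_s\gamma_s^j$. A small enough positive continuous tolerance ensures this. Then put $\gamma^{j+1}_t=e^j_{s(t)}$, where $s:J_{j+1}\to J_j$ is smooth, equals $t_{j+1}$ near $t_{j+1}$, and equals $t_j$ near $t_{j+2}$.

The first inequality at stage $j$ and the second at stage $j-1$ give $|\Phi-\Psi|<\varepsilon$ on $J_j\times\Omega$. Near each $\{t_j\}\times\Omega$, the feedback is given on both sides by the coefficients of $B[v]$. It is therefore smooth and admissible.

\emph{Step 3: the converse.} Suppose that $g_0=0$ and Assumption \ref{asm} fails. Take $\Sigma$ and $B$ as in the proof of Lemma \ref{lem:orbit}. Let $\Psi$ be an isotopy compactly supported in $B$ with $\Psi_{T/2}(x)\notin\Sigma$ for some $x\in\Sigma\cap B$. It carries the curve $(\Psi_t)_\#\rho$. For small $\varepsilon$, a shadowing trajectory from $x$ would stay in $B$ on $[0,T/2]$ and end outside $\Sigma$. This is impossible for a horizontal trajectory.
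\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:track}]
Suppose $(\Phi_t)_\#p_0=p_t$, and let $\varphi$ be as in \eqref{eq:E}. Then $\int\varphi\,p_t=\int(\varphi\circ\Phi_t)\,p_0$. The function $\partial_t(\varphi\circ\Phi_t)$ is smooth and has compact support in $x$, locally uniformly in $t$. This proves \eqref{eq:E}.

Conversely, apply Theorem \ref{thm:shadow} to the isotopy of Lemma \ref{lem:gs}. If $p_t\to\nu$, use instead the isotopy $\Psi$ of Proposition \ref{prop:sko}, with $\varepsilon(t,x)=T-t$. Then $\Phi_t(x)$ and $\Psi_t(x)$ have the same limit for every $x$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Proposition \ref{prop:fwd}, Lemma \ref{lem:track} applies to $p_t=\pf_{T-t}$ with $\nu=\ptar$. This gives (i) and the limits in (ii). For bounded continuous $f$, dominated convergence gives
\[
\int(f\circ\Phi_T)\,p_0=\lim_{t\to T}\int f\,p_t=\int f\,d\ptar ,
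\]
which completes (ii). Part (iii) follows from Proposition \ref{prop:fwd}.

For the last assertion, take a smooth $\kappa:[0,T)\to[0,1]$ with $\kappa(0)=1$ and $\kappa=0$ on $[\tau,T)$. The density curve $p_t=\kappa(t)\pini+(1-\kappa(t))\pf_{T-t}$ satisfies \eqref{eq:E}, and the same argument applies to it.
\end{proof}

\end{document}
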